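# A Short Proof of Ferudun's Counterexamples to Conforti's Subtree Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti conjectured in 2008 that the convex hull of the mixed-integer covers of a bipartite graph is cut out by the hulls of those subtrees whose leaves are precisely their integral vertices. Ferudun disproved this for each least common denominator $k\ge3$ of the right-hand sides, using one graph on six vertices and one on seven. For each graph he exhibited a point that belongs to all subtree hulls and misses a facet inequality of the whole hull by $(k-2)/(2k-3)$. We give a shorter proof of this theorem, with the same graphs, points and facets. Validity comes from four sums of edge constraints. Membership comes from a single average of three points, whose one violated constraint can be moved to any edge of the cycle. The six-vertex example is a hyperplane section of the seven-vertex one, so a single argument covers both.

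## 1 Introduction

Consider a bipartite graph $G=(U\cup V,E)$ with right-hand sides $b\in\mathbb Q^E$. The vertices in a given set $I$ are called *integral*, and the rest *continuous*. The linear relaxation and the set of mixed-integer covers [CWZ10] are

$$P(G)=\{x\in\mathbb R^{U\cup V}: x_i+x_j\ge b_{ij}\ (ij\in E)\},\qquad S(G,I)=\{x\in P(G): x_i\in\mathbb Z\ (i\in I)\}.$$

The *denominator parameter* $k$ is the least common denominator of the $b_{ij}$. For a subtree $T$ write $I_T=I\cap V(T)$, and regard $\operatorname{conv}S(T,I_T)$ as a subset of $\mathbb R^{U\cup V}$ by leaving the coordinates outside $T$ free. Let $\mathcal T$ consist of the subtrees $T$ whose set of leaves is $I_T$.

**Conjecture 1.1** (Conforti [Con08, Conjecture 2]). $\operatorname{conv}S(G,I)=\bigcap_{T\in\mathcal T}\operatorname{conv}S(T,I_T)$.

Conforti, Di Summa, Eisenbrand and Wolsey [CDEW09] gave an extended formulation of the hull, of size depending on $k$. Conforti, Gerards and Zambelli [CGZ07] found a description in the original variables for $k=2$, with the bounds $x\ge0$. The conjecture was open for $k\ge3$ until Ferudun [Fer26] proved the following theorem. Its instances and points are written out in Definitions 3.1 and 4.1.

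**Theorem 1.2** (Ferudun [Fer26, Theorem 1.2]). *For each integer $k\ge3$, the instances $(G_k,I)$ and $(\widehat G_k,\widehat I)$ have denominator parameter $k$, and the following hold.*

*(a) The point $x^{(k)}$ belongs to $P(G_k)$ and to $\operatorname{conv}S(T,I_T)$ for all subtrees $T$ of $G_k$. The inequality*
$$F_k(x)=k(x_p+x_q+x_m+x_z)+x_t+x_w\ge k$$
*is facet-defining for $\operatorname{conv}S(G_k,I)$, while $F_k(x^{(k)})=k-\frac{k-2}{2k-3}$.*

*(b) The point $\widehat x^{(k)}$ belongs to $P(\widehat G_k)$ and to $\operatorname{conv}S(T,\widehat I_T)$ for all subtrees $T$ of $\widehat G_k$. The inequality*
$$H_k(x)=k(x_p+x_q+x_m+2x_z+x_s)+x_t+x_w\ge k$$
*is facet-defining for $\operatorname{conv}S(\widehat G_k,\widehat I)$, while $H_k(\widehat x^{(k)})=k-\frac{k-2}{2k-3}$.*

*Thus in both instances $\operatorname{conv}S$ is a proper subset of $P\cap\bigcap_{T\in\mathcal T}\operatorname{conv}S(T,I_T)$, and Conjecture 1.1 is false with or without the factor $P$.*

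The instance in (b) is *normalised*: each integral vertex has exactly one neighbour, and that neighbour is continuous.

The only earlier proof we know is that of [Fer26]. It establishes validity by eliminating variables and bounding a piecewise linear function with a ceiling term in six cases. For membership it lists eleven points and evaluates four weighted sums. It then proves further validity and facet lemmas for the larger graph. The proof below shortens each of these steps.

- Four sums of constraints and the sign of $x_t+x_w$ give validity. No variable is eliminated and no function is minimised.
- Only one weighted sum, of three points, is evaluated. The other decompositions come from a transfer that visibly preserves the sum. The same transfer supplies most of the points needed for the facet.
- We prove (b) first. Part (a) is then its restriction to a hyperplane.

The argument is self-contained and uses no computer calculation.

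## 2 Preliminaries

Restriction to the vertices of a subtree $T$ is a linear map that sends $S(G,I)$ into $S(T,I_T)$. So $\operatorname{conv}S(G,I)$ lies in every subtree hull, as well as in $P(G)$. The same observation gives the reduction with which [Fer26] also begins.

**Lemma 2.1.** *Let $C$ be a cycle of $G$, and suppose that $x\in\operatorname{conv}S(G-e,I)$ for each edge $e$ of $C$. Then $x$ lies in $\operatorname{conv}S(T,I_T)$ for all subtrees $T$, and in $P(G)$.*

*Proof.* A subtree $T$ omits some edge $e$ of $C$. Restriction then sends $S(G-e,I)$ into $S(T,I_T)$, and hence one hull into the other. Taking for $T$ a single edge $ij$ gives $x_i+x_j\ge b_{ij}$. ∎

From now on $k\ge3$ is fixed, and the name of a vertex also denotes its coordinate.

## 3 The normalised counterexample

**Definition 3.1** ([Fer26]). The graph $\widehat G_k$ has sides $U=\{p,q,t,s\}$ and $V=\{m,w,z\}$, with $\widehat I=\{s,t,w\}$. Its seven edges give the constraints

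$$p+m\ge\tfrac1k,\qquad q+m\ge\tfrac{k-1}k,\qquad q+w\ge\tfrac{k-1}k,$$
$$p+z\ge0,\qquad q+z\ge0,\qquad t+m\ge0,\qquad s+z\ge0.$$

So it consists of the cycle $C=pmqz$ and the pendant edges $tm$, $qw$, $sz$, and its denominator parameter is $k$. The point $\widehat x^{(k)}$ has $p=s=z=0$ and

$$(q,m,t,w)=\frac1{2k-3}\left(\frac{(k-1)(k-2)}k,\ \frac{k^2-k-1}k,\ -(k-2),\ k-1\right).$$

We call the points of $S(\widehat G_k,\widehat I)$ *feasible*.

**Lemma 3.2.** *Every feasible point satisfies $H_k\ge k$.*

*Proof.* Put $A=p+q+m+2z+s$ and $n=t+w\in\mathbb Z$, so that $H_k=kA+n$. Adding constraints, we get

$$A=(q+m)+(p+z)+(s+z)\ge\tfrac{k-1}k,\tag{1}$$
$$A+n=(q+w)+(t+m)+(p+z)+(s+z)\ge\tfrac{k-1}k,\tag{2}$$
$$A+s+w=(p+m)+(q+w)+2(s+z)\ge1,\tag{3}$$
$$A-s+t=(p+z)+(q+z)+(t+m)\ge0.\tag{4}$$

If $n\ge1$, then (1) gives $H_k\ge k-1+n\ge k$.

If $n\le-1$, then (2) gives $H_k=k(A+n)-(k-1)n\ge2(k-1)\ge k$.

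If $n=0$, then $s+w$ and $s-t$ are the same integer $r$. By (3) and (4), $A\ge\max\{1-r,r\}\ge1$, so $H_k=kA\ge k$. ∎

Define the *slack* of an edge $ij$ at a point $x$ as $k(x_i+x_j-b_{ij})$. Let $u_v$ be $1/k$ times the unit vector of the vertex $v$. Adding $u_v$ raises the slack of each edge at $v$ by one and leaves the other slacks unchanged. The rest of the proof is read off from the three points in Table 1.

| point | $(q,m,t,w)$ | $pm$ | $pz$ | $qm$ | $qz$ | $qw$ | $tm$ | $sz$ | $H_k$ |
|---|---|---|---|---|---|---|---|---|---|
| $y_1$ | $(\frac{k-1}k,\frac1k,0,0)$ | $0$ | $0$ | $1$ | $k-1$ | $0$ | $1$ | $0$ | $k$ |
| $y_2$ | $(0,\frac1k,0,1)$ | $0$ | $0$ | $2-k$ | $0$ | $1$ | $1$ | $0$ | $2$ |
| $y_3$ | $(0,1,-1,1)$ | $k-1$ | $0$ | $1$ | $0$ | $1$ | $0$ | $0$ | $k$ |

*Table 1: Three points with $p=s=z=0$, their slacks, and their values of $H_k$.*

The points $y_1$ and $y_3$ are feasible. The point $y_2$ violates only $qm$, and it becomes feasible if we add $(k-2)u_q$ or $(k-2)u_m$. Comparing coordinates gives

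$$\widehat x^{(k)}=\frac{(k-2)\,y_1+y_2+(k-2)\,y_3}{2k-3}.\tag{5}$$

**Lemma 3.3.** *For each edge $e$ of $C$, the point $\widehat x^{(k)}$ is a convex combination of three points of $S(\widehat G_k-e,\widehat I)$ that have $s=z=0$.*

*Proof.* For $e=qm$ use (5). For the other edges, observe that the right-hand side of (5) is unchanged if we subtract a vector $d$ from one of $y_1,y_3$ and add $(k-2)d$ to $y_2$. Call this *transferring $d$*. We transfer only vectors supported on $\{p,q,m\}$, which preserves integrality and $s=z=0$.

- For $e=qz$, transfer $u_q$ from $y_3$. This makes $y_2$ feasible. The edges $qm$ and $qw$ have slack $1$ at $y_3$, so $y_3-u_q$ violates only $qz$.
- For $e=pm$, transfer $u_m$ from $y_1$. This makes $y_2$ feasible. The edges $qm$ and $tm$ have slack $1$ at $y_1$, so $y_1-u_m$ violates only $pm$.
- For $e=pz$, follow the preceding transfer by a transfer of $-u_p$ from the same point. The slack of $pm$ returns to $0$ at both points involved, and the only other edge affected is $pz$. ∎

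**Lemma 3.4.** *The inequality $H_k\ge k$ is facet-defining for $\operatorname{conv}S(\widehat G_k,\widehat I)$.*

*Proof.* Let $\ell$ be the vector equal to $1$ on $U$ and $-1$ on $V$. Adding $\ell$ changes no slack and does not change $H_k$. Consider the following seven points, grouped by their integral coordinates.

| $(s,t,w)$ | points |
|---|---|
| $(0,0,0)$ | $y_1$ and $y_1+u_p-u_m$ |
| $(0,0,1)$ | $y_2+(k-2)u_q$ and $y_2+(k-2)u_m$ |
| $(0,-1,1)$ | $y_3$ and $y_3+u_z-u_p-u_q$ |
| $(1,1,-1)$ | $y_1+\ell$ |

Table 1 shows that they are feasible and have $H_k=k$. For the sixth point, note that $u_z-u_p-u_q$ lowers only the slacks of $pm$, $qm$ and $qw$, each by one.

The four triples on the left are affinely independent. The differences within the three pairs vanish on $s,t,w$. They are nonzero multiples of $u_p-u_m$, $u_m-u_q$ and $u_z-u_p-u_q$, so they are linearly independent. Hence the seven points span an affine space of dimension $3+3=6$, that is, they are affinely independent.

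The feasible point $y_1+u_p$ has $H_k=k+1$. So the hull has dimension $7$, and the inequality, which is valid by Lemma 3.2, defines a facet. ∎

*Proof of Theorem 1.2(b).* The membership claims follow from Lemmas 2.1 and 3.3, and the facet claim is Lemma 3.4. By (5) and the last column of Table 1,

$$H_k(\widehat x^{(k)})=\frac{2k(k-2)+2}{2k-3}=k-\frac{k-2}{2k-3}.\qquad∎$$

## 4 The six-vertex counterexample

**Definition 4.1** ([Fer26]). The instance $(G_k,I)$ arises from $\widehat G_k$ by deleting $s$ and making $z$ integral, so that $I=\{t,w,z\}$. Its denominator parameter is again $k$. The point $x^{(k)}$ is $\widehat x^{(k)}$ without its $s$-coordinate.

*Proof of Theorem 1.2(a).* Identify $\mathbb R^{V(G_k)}$ with the hyperplane $L=\{s+z=0\}$ by setting $s=-z$. On $L$ the constraint of $sz$ holds automatically, and $s$ is an integer exactly when $z$ is. Therefore

$$S(G_k,I)=S(\widehat G_k,\widehat I)\cap L,\qquad S(G_k-e,I)=S(\widehat G_k-e,\widehat I)\cap L\quad(e\in E(C)).$$

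Moreover $F_k$ is the restriction of $H_k$ to $L$, and $x^{(k)}$ is identified with $\widehat x^{(k)}$. So the validity of $F_k\ge k$ and the value $F_k(x^{(k)})$ carry over from Section 3.

The points of Lemma 3.3 lie in $L$, so Lemma 2.1 gives the membership claims. Of the seven affinely independent points in Lemma 3.4, all but $y_3+u_z-u_p-u_q$ lie in $L$, and so does $y_1+u_p$. Thus $\operatorname{conv}S(G_k,I)$ has dimension $6$, and $F_k\ge k$ defines a facet of it. ∎

Since $(k-2)/(2k-3)>0$, each of the two points lies outside the hull of its instance. Together with the inclusion noted in Section 2, this gives the last assertion of Theorem 1.2.

## 5 Concluding remarks

**Where the constant comes from.** Identity (5) averages $2k-3$ points, counted with multiplicity. One of them, $y_2$, is short by $k-2$ units on the edge $qm$. Once $pm$ is deleted, each of the $k-2$ copies of $y_1$ can give up one unit at $m$, which repairs $y_2$ exactly. Once $qz$ is deleted, the copies of $y_3$ can do the same at $q$. The deficit $k-2$, divided by the number of points, is the violation in Theorem 1.2.

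**Complexity.** The conjecture was motivated by the complexity of optimising over $S(G,I)$, which [Fer26] left open. Zambelli [Zam26, Theorem 1.1] has since given a strongly polynomial algorithm for mixed-integer programs whose matrix is totally unimodular with at most two nonzero entries per row. This class includes $S(G,I)$. He lists the description of the hull in the original variables as an open problem. Nothing above depends on his result.

**Scope and priority.** The theorem, with its instances, points and inequalities, is Ferudun's. So are the reduction in Lemma 2.1 and the substitution $s=-z$, which he uses to pass from the smaller graph to the larger one. The points $y_1,y_2,y_3$ occur in different decompositions in his Table 1, as $a_1,b_1,d_3$. Our transfers for $qz$ and $pm$ reproduce two of his decompositions, and the tight points of Lemma 3.4 are those behind his facet proofs. The direction $\ell$ goes back to [CWZ10]. Proving an inequality separately on each term of an integer disjunction is the standard method of Balas [Bal79]. The contributions of this note are the four-sum proof of Lemma 3.2, the derivation of all decompositions from (5) by transfers, and the arrangement that lets one validity proof and one dimension count serve both graphs.

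## References

[Bal79] E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

[CDEW09] M. Conforti, M. Di Summa, F. Eisenbrand, and L. A. Wolsey. Network formulations of mixed-integer programs. *Mathematics of Operations Research*, 34(1):194–209, 2009.

[CGZ07] M. Conforti, B. Gerards, and G. Zambelli. Mixed-integer vertex covers on bipartite graphs. In *IPCO 2007*, volume 4513 of *Lecture Notes in Computer Science*, pages 324–336. Springer, 2007.

[Con08] M. Conforti. Combinatorial mixed-integer programming. *Oberwolfach Reports*, 5(4):2904–2905, 2008.

[CWZ10] M. Conforti, L. A. Wolsey, and G. Zambelli. Projecting an extended formulation for mixed-integer covers on bipartite graphs. *Mathematics of Operations Research*, 35(3):603–623, 2010.

[Fer26] A. Ferudun. Counterexamples to Conforti's subtree conjecture for mixed-integer bipartite covers. Preprint, September 30, 2026.

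[Zam26] G. Zambelli. Mixed-integer dual network problems are solvable in strongly polynomial time. arXiv:2611.14045, 2026.
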